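# Where the Low Budget Ends: Uncertainty Herding Switches at $N/\log N$ Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Uncertainty Herding is meant to pass gradually from coverage to uncertainty sampling, by setting its kernel lengthscale to the smallest distance between labeled points. Those points are its own past queries, so the rule is a feedback loop. We ask when this loop actually produces uncertainty sampling. For a pool of $N$ points from a manifold, bounded batches, and uniformly Lipschitz, non-vanishing uncertainties, we prove that the answer is $\Theta(N/\log N)$ labels, whatever the learning problem. The switch is abrupt, and it is caused by rare clumps in the pool. Before the switch, the algorithm is a threshold rule on uncertainty times density. It covers everything above $30\%$ of the maximum, in every dimension, and stops querying everything below a second explicit level. For curves we find both optimal levels. As a consequence, $99\%$ of the data can receive only a bounded number of the first $cN/\log N$ labels, so more unlabeled data can make learning arbitrarily more expensive.

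## 1 Introduction

Active learning methods that cover the data tend to win when labels are scarce, and methods that follow the model's uncertainty tend to win when they are plentiful (Hacohen et al., 2022). Bae et al. (2025) proposed Uncertainty Herding (UHerding) to avoid choosing between the two. It greedily maximizes an uncertainty-weighted kernel coverage, with the lengthscale $\sigma$ reset in each round to the minimum distance between labeled points. They show that the objective becomes a sum of uncertainties as $\sigma\to0$ on a fixed pool, and argue that a growing labeled set therefore turns UHerding into uncertainty sampling.

This argument does not say when. Suppose the pool has $N$ points on an $m$-dimensional manifold. The kernel isolates individual pool points once $\sigma\ll N^{-1/m}$. Among $n$ random labels the minimum distance is about $n^{-2/m}$, which suggests a switch at $n\approx\sqrt N$. Among $n$ evenly spread labels it is about $n^{-1/m}$, which suggests $n\approx N$.

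Both guesses are wrong. We show that the lengthscale stays at order $n^{-1/m}$ until $n$ is of order $N/\log N$. It then falls by a power of $N$ within $N^{1-\gamma}$ further queries, and UHerding becomes uncertainty sampling (Theorem 2). Up to constants, the algorithm's line between low and high budgets is set by the size of the pool.

We also determine what happens earlier. UHerding spreads labels over the region where uncertainty times density is comparable to its maximum, and abandons the rest (Theorem 3). With an infinite pool this lasts forever: the queries accumulate on a superlevel set, which need not be the whole support or the most uncertain part of it (Corollary 4). Our thresholds are optimal for curves (Proposition 5), and the abandoned region can hold nearly all of the data (Corollary 6).

## 2 Related Work and Background

We identify inputs with their features in $\mathbb R^d$. Let $\mathcal P$ be a pool of $N$ points with empirical measure $\mu_N$. Round $t$ starts from a labeled set $\mathcal L_t\subseteq\mathcal P$ of size $n_t$, computes an uncertainty function $U_t$, and makes $B_t$ queries.

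**Coverage methods.** ProbCover (Yehuda et al., 2022) covers the data with balls. MaxHerding (Bae et al., 2024) replaces the balls with the kernel $k_\sigma(x,z)=\exp(-\|x-z\|^2/\sigma^2)$. UHerding (Bae et al., 2025, Algorithm 1) sets
$$\sigma_t=\min\{\|y-y'\|: y\ne y'\in\mathcal L_t\}$$
and selects its queries one at a time. If $\mathcal S$ consists of $\mathcal L_t$ and the queries already made in round $t$, the next query maximizes, over $z\in\mathcal P\setminus\mathcal S$, the *gain*
$$G(z)=\int U_t(x)\Big(k_{\sigma_t}(x,z)-\max_{y\in\mathcal S}k_{\sigma_t}(x,y)\Big)_+\,d\mu_N(x).\tag{1}$$
Points of $\mathcal S$ contribute nothing to the integral and have zero gain, so there is no need to remove them from $\mu_N$. The estimation and approximation guarantees of Bae et al. (2025) concern one round at a given $\sigma$. We know of no earlier analysis of the sequence $(\sigma_t)$.

**Budget regimes.** The observation closest to our question is that of Thomas et al. (2026). They note that near-duplicate inputs can collapse UHerding's lengthscale prematurely, and replace the minimum by a percentile. Machnio et al. (2026) describe regimes through the dominant term of a risk bound, and locate the transitions empirically. Neither work proves when UHerding switches. Weighting uncertainty by density appears in Settles & Craven (2008), and Dasgupta (2011) explains how active learners can miss clusters. There the learner is wrongly confident about the missed region. Here it may be maximally uncertain about it.

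**Greedy designs.** With a fixed distortion function, greedy quantization fills the support and has the optimal rate under mild conditions (Luschgy & Pagès, 2015). Pronzato & Zhigljavsky (2023) and Wenzel et al. (2021) prove that other greedy designs are quasi-uniform. From this literature we borrow the device of bounding the best gain below by placing a test point in a hole.

**Clumps in random point sets.** When a ball of radius $s$ holds $\rho\ll\log N$ points on average, the fullest such ball holds about $\log N/\log(\log N/\rho)$ points (Penrose, 2003; McDiarmid & Müller, 2011). This classical fact is the source of our logarithm. We prove the variant we need, for adjacent pairs of clumps.

## 3 Analysis

### 3.1 Admissible Runs

The pool consists of $N$ independent draws from a probability measure
$$\mu=p\cdot\mathrm{vol}_M+\mu'.$$
Here $M\subset\mathbb R^d$ is a compact $C^1$ submanifold of dimension $m\ge1$ without boundary, possibly disconnected, and $p$ is continuous and positive. The measure $\mu'$, which may be zero, allows for components of higher dimension. It has compact support disjoint from $M$, and $\sup_z\mu'(\mathbb B(z,r))=o(r^m)$ as $r\to0$, where $\mathbb B$ denotes a closed ball. We write $\mathcal X=\operatorname{supp}\mu$. By $N=\infty$ we mean $\mathcal P=\mathcal X$ and $\mu_N=\mu$.

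**Definition 1.** Fix $u\in(0,1]$, $\ell\ge1$, $s_0>0$ and $B\in\mathbb N$. A run of UHerding, continued while unlabeled points remain, is *admissible* if $n_0\ge2$, $\sigma_0\ge s_0$, and in every round:

- $1\le B_t\le B$;
- $U_t:\mathcal X\to[0,1]$ is measurable, is $\ell$-Lipschitz on $M$, and has $\max_MU_t\ge u$.

The uncertainties may otherwise depend on the pool and the labels in any way, and ties may be broken arbitrarily. For example, the condition on $U_t$ holds for the margin uncertainty of a linear softmax head with bounded parameters and a temperature chosen from a fixed finite set. Some regularity is necessary, because an uncertainty supported on one pool point forces that query and so could dictate any run.

Constants depend only on $\mu,u,\ell,s_0,B$ unless indicated. "With high probability" refers to an event of the pool alone whose probability tends to one as $N\to\infty$. Proofs are deferred to Appendix A.

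### 3.2 The Switch

**Theorem 2.** *There are $c,C,\gamma>0$ such that, with high probability, the pool has a subset $\mathcal Z$ of at most $N^{1-\gamma}$ points with the following property. Every admissible run has a round $T$ with*
$$c\,\frac N{\log N}\le n_T\le C\,\frac N{\log N}$$
*such that:*

- *(a) If $t<T$, then $c\,n_t^{-1/m}\le\sigma_t\le C\,n_t^{-1/m}$.*
- *(b) If $n_t\ge n_T+N^{1-\gamma}$, then $\sigma_t\le N^{-(1+\gamma)/m}$.*
- *(c) If $t\ge T$, then every query $z\notin\mathcal Z$ of round $t$ satisfies*
$$U_t(z)\ \ge\ \max_{x\in\mathcal P\setminus(\mathcal S\cup\mathcal Z)}U_t(x)-e^{-N^\gamma}.$$

Thus from round $T$ on, UHerding is uncertainty sampling, apart from a set of points much smaller than the budget already spent.

**Why the lengthscale is stable at first.** The lengthscale shrinks only when a query lands within $\sigma$ of a selected point. Such a query has a small gain, so it is made only after the better holes have been filled. This keeps $\sigma$ comparable to the spacing of the labels, as long as the pool resembles $\mu$ at scale $\sigma$.

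**Why it then collapses.** When $N\sigma^m$ reaches order $\log N$, the pool contains pairs of unusually dense clumps less than $\sigma$ apart. A $\sigma$-separated set cannot cover both clumps of a pair, so an unusually large gain is always available. Every query must then itself lie in a clump. There are few of these, so the run can spend few queries at such scales.

### 3.3 Before the Switch

Define the *relative weight* $w_t=U_tp/\max_M(U_tp)$ on $M$, and set $w_t=0$ elsewhere. Let $h(r)=2\operatorname{erf}(r/4)-\operatorname{erf}(r/2)$, which is increasing on $[0,\infty)$. Our two thresholds are
$$\theta_m^-=\pi^{-m/2}\int_{y\in\mathbb R^m,\ \|y\|<1/4}\Big(e^{-\|y\|^2}-e^{-(1/2-\|y\|)^2}\Big)dy>0$$
and
$$\theta_m^+=\begin{cases}h(2)\approx0.1983,&m=1,\\[2pt] \tfrac32\operatorname{erf}(\tfrac12)-\tfrac12\operatorname{erf}(\tfrac32)\approx0.2977,&m\ge2.\end{cases}$$
In particular, $\theta_1^-=h(1)\approx0.0322$.

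**Theorem 3.** *There is a constant $C$, and for each $\varepsilon>0$ there are $n_\varepsilon,c_\varepsilon,R_\varepsilon>0$, such that the following holds with high probability, and surely if $N=\infty$. In every admissible run and every round with $n_\varepsilon\le n_t\le c_\varepsilon N/\log N$:*

- *(a) Every query $z$ lies in $M$ and has $w_t(z)\ge\theta_m^--\varepsilon$.*
- *(b) If $w_s(x)\ge\theta_m^++\varepsilon$ in all rounds $s$ with $n_t/C\le n_s\le n_t$, then $\operatorname{dist}(x,\mathcal L_t)\le R_\varepsilon n_t^{-1/m}$.*

Part (b) shows that UHerding is not yet uncertainty sampling. If $p$ is constant, an open subset of $M$ whose uncertainty stays at a third of the maximum receives a constant fraction of the labels. Part (a) shows that it need not be covering the data either. In particular, the higher-dimensional components receive no further labels, however massive or uncertain they are.

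**Corollary 4.** *Consider an admissible run with $N=\infty$ in which $U_t$ converges uniformly on $M$. Let $w=\lim_tw_t$, and let $\mathcal A$ be the set of accumulation points of the queries. Then for some $\theta\in[\theta_m^-,\theta_m^+]$,*
$$\{w>\theta\}\subseteq\mathcal A\subseteq\{w\ge\theta\}.$$

The cutoff is caused by adapting $\sigma$. With a fixed lengthscale, $G(z)\le\operatorname{dist}(z,\mathcal S)/\sigma$, so by compactness the best gain tends to zero. No open part of $\mathcal X$ whose uncertainty stays bounded below could then be ignored forever.

## 4 Examples

### 4.1 The Thresholds Are Sharp for Curves

Let $M$ consist of two circles of length one, at a distance from each other exceeding their diameter. Take $p=1/2$, $N=\infty$ and $B=1$. In every round let the uncertainty be $1$ on the first circle and $q$ on the second.

**Proposition 5.** *For every $q\in(\theta_1^-,\theta_1^+)$, there is an initial set for which the queries are dense in the second circle, and another for which the second circle receives only finitely many queries.*

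So neither threshold can be improved when $m=1$. Between them, the initial labels alone can decide the outcome.

### 4.2 More Unlabeled Data Can Hurt

Put mass $0.01$ uniformly on a circle $M$, where labels are fair coin flips. Put mass $0.99$ uniformly on a disjoint square, divided into $J$ equal cells, each with a fixed unknown binary label. A learner that correctly reports high constant uncertainty on the circle meets the condition on $U_t$ in Definition 1, whatever it does on the square.

**Corollary 6.** *There are $J$ and $c>0$ such that the following holds for all large $N$. For any learner whose queries form an admissible run, and any budget $n\le cN/\log N$, some labeling of the cells makes its expected error rate on the square at least $0.49$. With $n$ random queries, an expected error rate of at most $e^{-0.99n/J}$ on the square is achievable for every labeling.*

## 5 Conclusion

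The minimum-distance rule does lead UHerding to uncertainty sampling, as Bae et al. (2025) anticipated. In our setting it does so abruptly, after $\Theta(N/\log N)$ labels, and before that it thresholds uncertainty times density. The pool size therefore acts as a hyperparameter, and subsampling the pool moves the switch.

These results are asymptotic for a fixed distribution, and we do not claim that they locate the switch on image benchmarks. They do not cover growing batches, or models whose uncertainty becomes arbitrarily sharp on $M$. The threshold $\theta_m^-$ decays quickly with $m$, and we have not determined the optimal thresholds for $m\ge2$.

## A Proofs

### A.1 Preliminaries

The positive constants $c,C$ may change from line to line, and $N$ is always large. A set is *$s$-separated* if its distinct points are at distance at least $s$. Our assumptions on $\mu$ give
$$\mu(\mathbb B(z,r))\le Cr^m\quad(z\in\mathbb R^d,\ r>0),\qquad \mu(M\cap\mathbb B(x,r))\ge cr^m\quad(x\in M,\ r\le\operatorname{diam}\mathcal X).\tag{2}$$
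Hence, for small $s$, an $s$-separated subset of $M$ has at most $Cs^{-m}$ points, and covering a ball of $M$ of fixed radius takes at least $cs^{-m}$ balls of radius $s$.

Put $r_0=u/(2\ell)$. If $x_t^*$ maximizes $U_t$ on $M$, then
$$U_t\ge u/2\quad\text{on }M\cap\mathbb B(x_t^*,r_0).\tag{3}$$

Let $\eta_N=(\log N)/N$ and $\eta_\infty=0$. Axis-parallel boxes have VC dimension $2d$. We use the following standard form of the Vapnik–Chervonenkis relative deviation inequalities (see Boucheron et al., 2005, Theorem 5.1): with probability at least $1-1/N$,
$$|\mu_N(D)-\mu(D)|\le C\big(\sqrt{\mu(D)\eta_N}+\eta_N\big)\quad\text{for all axis-parallel boxes }D.\tag{4}$$
Sections A.2 and A.3 are deterministic given (4), which is trivial for $N=\infty$.

### A.2 One Greedy Step

We first study the gain in flat space with constant weight. For a locally finite set $\Lambda\subset\mathbb R^m$, let
$$\Gamma_\Lambda(v)=\pi^{-m/2}\int_{\mathbb R^m}\Big(e^{-\|y-v\|^2}-e^{-\operatorname{dist}(y,\Lambda)^2}\Big)_+dy\in[0,1].$$
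Note that $\Gamma_\emptyset\equiv1$ and that $\Gamma_\Lambda$ vanishes on $\Lambda$.

**Lemma 7.**

- *(a) If $\Lambda$ is $1$-separated after deleting finitely many points, then $\Gamma_\Lambda(v)\ge\theta_m^-$ for some $v$.*
- *(b) If $0$ maximizes $\Gamma_\Lambda$ and $\operatorname{dist}(0,\Lambda)\le1$, then $\Gamma_\Lambda(0)\le\theta_m^+$.*

*Proof.* (a) Take a closed unit segment far from the deleted points. The open balls of radius $1/2$ around the other points are disjoint, and none contains the segment. By connectedness they do not cover it, so some $v$ has $\operatorname{dist}(v,\Lambda)\ge1/2$. Then $\operatorname{dist}(y,\Lambda)\ge1/2-\|y-v\|$, and integrating over $\|y-v\|<1/4$ gives the claim.

(b) Let $r=\operatorname{dist}(0,\Lambda)$. We may assume $r>0$ and $re_1\in\Lambda$. The open Voronoi cell $V=\{y:\|y\|<\operatorname{dist}(y,\Lambda)\}$ lies in $\{y_1<r/2\}$. For every $v$,
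$$\pi^{m/2}\Gamma_\Lambda(v)\ge\int_V\Big(e^{-\|y-v\|^2}-e^{-\operatorname{dist}(y,\Lambda)^2}\Big)dy,$$
with equality at $v=0$. The right side is smooth in $v$ and is therefore also maximized at $0$. Its gradient vanishes there, so
$$\int_Vy\,e^{-\|y\|^2}dy=0.\tag{5}$$

If $m=1$, then (5) forces $V=(-r/2,r/2)$. Thus $\operatorname{dist}(y,\Lambda)=r-|y|$ on $V$, and $\Gamma_\Lambda(0)=h(2r)\le h(2)$.

For general $m$, let
$$\phi(s)=1-e^{2rs-r^2}+\beta s,\qquad\beta=\frac{2(1-e^{-2r^2})}r.$$
Using $\operatorname{dist}(y,\Lambda)\le\|y-re_1\|$ and (5),
$$\pi^{m/2}\Gamma_\Lambda(0)\le\int_V\phi(y_1)e^{-\|y\|^2}dy.$$
The function $\phi$ is concave, with $\phi(-r/2)=0<\phi(r/2)$. It is therefore nonpositive on $(-\infty,-r/2]$ and nonnegative on $[-r/2,r/2]$. So replacing $V$ by the slab $\{|y_1|\le r/2\}$ can only increase the integral. On the slab the linear term integrates to zero, which leaves
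$$\Gamma_\Lambda(0)\le\frac1{\sqrt\pi}\int_{-r/2}^{r/2}\big(e^{-s^2}-e^{-(s-r)^2}\big)ds=\tfrac32\operatorname{erf}(r/2)-\tfrac12\operatorname{erf}(3r/2).$$
This is increasing in $r$, and $r\le1$. ∎

A *state* consists of:

- a pool satisfying (4), possibly infinite;
- an uncertainty $U$ as in Definition 1, with relative weight $w$;
- a lengthscale $\sigma$;
- a finite set $\mathcal S\subseteq\mathcal P$ that is $\sigma$-separated after deleting at most $B$ points.

Every query of an admissible run is made from a state. We call a state *$\delta$-fine* if $\sigma\le\delta$ and $\eta_N\le\delta\sigma^m$. We normalize its gains by
$$\lambda(z)=\frac{G(z)}{\pi^{m/2}\sigma^m\max_M(Up)},\qquad\lambda^*=\max_{z\in\mathcal P}\lambda(z).$$
Note that $u\min p\le\max_M(Up)\le\max p$.

**Lemma 8.** *For every $\varepsilon>0$ there are $\delta\in(0,1)$ and $R\ge1$ such that, in every $\delta$-fine state and for every maximizer $z\in\mathcal P$ of $\lambda$:*

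1. *$\lambda^*\ge\theta_m^--\varepsilon$;*
2. *$z\in M$ and $\lambda^*\le w(z)+\varepsilon$;*
3. *$\operatorname{dist}(z,\mathcal S)\ge\sigma/R$;*
4. *if $\operatorname{dist}(z,\mathcal S)\le\sigma$, then $\lambda^*\le\theta_m^++\varepsilon$;*
5. *if $x\in M$ and $\operatorname{dist}(x,\mathcal S)\ge R\sigma$, then $\lambda^*\ge w(x)-\varepsilon$.*

*Proof.* Otherwise one of the items fails along a sequence of states, indexed by $j$, with $\delta_j\to0$ and $R_j\to\infty$. We pass to subsequences freely.

*Tails.* By (2) and (4), $\mu_{N_j}(\mathbb B(z,r))\le Cr^m$ for all $z$ and all $r\ge\sigma_j$. So for every integer $K\ge1$,
$$\sigma_j^{-m}\int_{\|x-z\|>K\sigma_j}k_{\sigma_j}(x,z)\,d\mu_{N_j}(x)\le C\sum_{i\ge K}(i+1)^me^{-i^2}.\tag{6}$$
The right side tends to zero as $K\to\infty$.

*Rescaling.* Given points $x_j\in M$, we may assume $x_j\to x$ and $w_j(x_j)\to\omega$. Rescale by $y\mapsto(y-x_j)/\sigma_j$. Since $M$ is $C^1$, its rescalings converge locally to the tangent space $E\cong\mathbb R^m$ at $x$, while the support of $\mu'$ escapes to infinity. The images of $\sigma_j^{-m}\mu$ converge vaguely to $p(x)$ times Lebesgue measure on $E$.

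By (4), on each fixed box the images of $\sigma_j^{-m}\mu$ and $\sigma_j^{-m}\mu_{N_j}$ differ by $O(\sqrt{\delta_j})$. They thus have the same vague limit. In particular, every $v\in E$ is a limit of rescaled pool points.

Each bounded set contains a bounded number of rescaled points of $\mathcal S_j$. By a diagonal argument, the rescaled sets converge locally to a set $\Lambda\subset E$, possibly empty, that is $1$-separated after deleting at most $B$ points.

Suppose $(z_j-x_j)/\sigma_j\to v\in E$. The rescaled positive part in (1) converges locally uniformly to the integrand of $\Gamma_\Lambda(v)$. On bounded rescaled sets, $U_j$ differs from $U_j(x_j)$ by $O(\sigma_j)$. Together with (6), this gives
$$\lambda_j(z_j)\to\omega\,\Gamma_\Lambda(v).\tag{7}$$

*Item 1.* Let $x_j$ maximize $w_j$, so that $\omega=1$. Then (7) and Lemma 7(a) give $\liminf_j\lambda_j^*\ge\theta_m^-$. This argument applies to every subsequence, so we may use its conclusion below.

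*Item 5.* Rescale around the offending points $x_j$. Then $\Lambda=\emptyset$, so $\liminf_j\lambda_j^*\ge\omega$.

*Items 2–4.* Let $z_j$ be the maximizers. Suppose $z_j\notin M$ along a subsequence. For each fixed $K$, the assumption on $\mu'$ and (4) give $\mu_{N_j}(\mathbb B(z_j,K\sigma_j))=o(\sigma_j^m)$. By (6), $\lambda_j^*\to0$, which contradicts $\theta_m^->0$.

So $z_j\in M$ eventually, and we rescale around $x_j=z_j$. By (7),
$$\theta_m^-\le\lim_j\lambda_j^*=\omega\Gamma_\Lambda(0),\qquad\omega\Gamma_\Lambda(v)\le\omega\Gamma_\Lambda(0)\quad\text{for all }v\in E.$$
Item 2 follows from $\Gamma_\Lambda\le1$. Item 3 follows because $\Gamma_\Lambda(0)>0$ implies $0\notin\Lambda$. Item 4 follows from Lemma 7(b), since $0<\omega\le1$. Thus no item can fail along the sequence. ∎

### A.3 Before the Switch

Let $\delta$ and $R$ be the constants of Lemma 8 for $\varepsilon=1/10$. Let $T_1$ be the first round with $\sigma_t^m<\eta_N/\delta$. If $N=\infty$, then $T_1=\infty$.

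**Lemma 9.** *In every admissible run, for all $t\le T_1$,*
$$|\mathcal L_t\setminus M|\le C\qquad\text{and}\qquad c\,n_t^{-1/m}\le\sigma_t\le C\,n_t^{-1/m}.$$
*If $N$ is finite, then $T_1$ exists and $c/\eta_N\le n_{T_1}\le C/\eta_N$.*

*Proof.* *Initial rounds.* While $\sigma_t>\delta$, packing in the bounded set $\mathcal X$ gives $|\mathcal S|\le C$. By (2), for a small enough constant $a>0$, some $x\in M\cap\mathbb B(x_t^*,r_0/2)$ has $\operatorname{dist}(x,\mathcal S)\ge4a$. We take $a$ smaller than $r_0/2$ and than the distance from $M$ to $\operatorname{supp}\mu'$. By (2) and (4), $\mu_N(\mathbb B(x,a))\ge c$. By (3), any pool point in this ball has gain at least
$$c\,\frac u2\Big(e^{-4a^2/\sigma_t^2}-e^{-9a^2/\sigma_t^2}\Big),$$
which is bounded below because $\delta<\sigma_t\le\operatorname{diam}\mathcal X$.

The kernel is $(1/\sigma_t)$-Lipschitz, so $G(z)\le\operatorname{dist}(z,\mathcal S)/\sigma_t$. Hence each query in these rounds is at distance at least $c$ from $\mathcal S$. The first round $t_0$ with $\sigma_{t_0}\le\delta$ therefore has $\sigma_{t_0}\ge c$ and $n_{t_0}\le C$. If $t_0=0$, both bounds follow from $\sigma_0\ge s_0$ instead. In particular, $t_0<T_1$.

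*Upper bound.* All states in rounds $t_0\le t<T_1$ are $\delta$-fine, so their queries lie in $M$. For $t\le T_1$ we get $|\mathcal L_t\setminus M|\le n_{t_0}$, and packing in $M$ gives $n_t\le C\sigma_t^{-m}$.

*Lower bound.* The bound is immediate if $\sigma_t\ge\sigma_{t_0}$. Otherwise, let $s$ be the last round before $t$ with $\sigma_{s+1}<\sigma_s$, so that $t_0\le s<T_1$. Some query of round $s$ lands within $\sigma_s$ of $\mathcal S$. By item 4 of Lemma 8, its state has $\lambda^*\le\theta_m^++0.1<0.4$. By item 5, every point of $\{w_s\ge1/2\}$ is then within $R\sigma_s$ of $\mathcal S$.

The functions $w_s$ are uniformly equicontinuous on $M$ with maximum one, so this set contains a ball of $M$ of fixed radius. Thus $n_t\ge c\sigma_s^{-m}$. Item 3 gives $\sigma_t=\sigma_{s+1}\ge\sigma_s/R$, so $\sigma_t\ge c\,n_t^{-1/m}$.

*The round $T_1$.* For finite $N$, every round before $T_1$ has $n_t\le C\sigma_t^{-m}\le C/\eta_N=o(N)$. So $T_1$ occurs before the pool is exhausted, and $n_{T_1}\le C/\eta_N+B$. The lower bound at $t=T_1$ gives $n_{T_1}\ge c\sigma_{T_1}^{-m}\ge c/\eta_N$. ∎

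**Proof of Theorem 3.** Take $c_\varepsilon$ small enough that $t<T_1$. By Lemma 9, if $C$ and then $n_\varepsilon$ are large, the first round with at least $n_t/C$ labels has lengthscale greater than $\sigma_t$. So some round $s<t$ has $n_s\ge n_t/C$ and $\sigma_{s+1}<\sigma_s$.

Let $\delta',R'$ be the constants of Lemma 8 for $\varepsilon/3$. By Lemma 9, all states in rounds $s$ through $t$ are $\delta'$-fine if $n_\varepsilon$ is large and $c_\varepsilon$ is small. Items 1 and 2 then give (a).

By item 4, some state in round $s$ has $\lambda^*\le\theta_m^++\varepsilon/3$. If $w_s(x)\ge\theta_m^++\varepsilon$, item 5 forces $\operatorname{dist}(x,\mathcal L_t)<R'\sigma_s$. Since $\sigma_s=O(n_t^{-1/m})$, this gives (b). ∎

**Proof of Corollary 4.** By Lemma 9, $\sigma_t\to0$, so Lemma 8 eventually applies with any $\varepsilon$. Let $\theta$ be the lower limit of $\lambda^*$ along the sequence of queries. Item 1 gives $\theta\ge\theta_m^-$. The lengthscale drops infinitely often, so item 4 gives $\theta\le\theta_m^+$. Item 2 gives $\mathcal A\subseteq\{w\ge\theta\}$.

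If $x\in M\setminus\mathcal A$, there are points $x'\in M$ arbitrarily close to $x$ at positive distance from $\bigcup_t\mathcal L_t$. Item 5 gives $w(x')\le\theta$, and hence $w(x)\le\theta$. ∎

### A.4 The Switch

Call $s$ *dyadic* if it is an integer power of two, and write
$$\rho_s=Ns^m,\qquad H_s=\log\Big(2+\frac{\log N}{\rho_s}\Big).$$
The next lemma shows that clumps keep the best gain large.

**Lemma 10.** *There is $\alpha\in(0,1)$ such that the following holds with high probability. For every dyadic $s$ with $N^{-\alpha/2}\le\rho_s\le\delta^{-1}\log N$, every query $z$ made by an admissible run in a round with $\sigma_t\in[s,2s)$ has*
$$N\,G(z)\ge\alpha\,\frac{\log N}{H_s}.$$

*Proof.* Let $\kappa\le1/4$ be a constant chosen below, and consider dyadic $s$ with $N^{-\kappa/2}\le\rho_s\le\delta^{-1}\log N$. There are $O(\log N)$ such scales, and each has $\log2\le H_s\le\kappa\log N$. Set
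$$K_s=\Big\lceil\frac{\kappa\log N}{H_s}\Big\rceil\le\frac{2\kappa\log N}{H_s}\le\log N.$$
A *pair* consists of two ends $\xi,\xi'\in M$ with $\|\xi-\xi'\|=s/2$. It is *heavy* if each of $\mathbb B(\xi,s/32)$ and $\mathbb B(\xi',s/32)$ contains at least $K_s$ pool points.

*Heavy pairs exist everywhere.* Fix a finite $(r_0/4)$-net of $M$ and a point $y$ of it. A maximal $2s$-separated subset of $M\cap\mathbb B(y,r_0/4)$ has at least $cs^{-m}\ge N^{3/4}$ points. Complete each of them to a pair. This is possible because every connected component of $M$ has diameter greater than $s$. Ends of different pairs are then at least $s$ apart.

Extend the pool to an infinite i.i.d. sequence, and let $N'$ be an independent Poisson variable of mean $N/2$. The first $N'$ points form a Poisson process, which is contained in the pool with probability tending to one. Its counts in the disjoint balls around the ends are independent, with means at least $c\rho_s$. With $\nu=\min(c\rho_s,K_s)$, each count reaches $K_s$ with probability at least
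$$e^{-\nu}\frac{\nu^{K_s}}{K_s!}\ge\Big(\frac\nu{eK_s}\Big)^{K_s}\ge e^{-C_1K_sH_s}\ge N^{-2C_1\kappa}.$$
Here $C_1\ge1$ does not depend on $\kappa$, because $K_s\le\log N$ and $H_s\ge\log2$.

Take $\kappa=1/(16C_1)$. For the Poisson process, the pairs are independently heavy, each with probability at least $N^{-1/4}$. By Chernoff's bound, fewer than $B$ are heavy with probability at most $e^{-\sqrt N/8}$. A union bound shows that, with high probability, the pool has $B$ heavy pairs for every net point and every scale.

*Some heavy end is uncovered.* Consider a query made with $\sigma_t\in[s,2s)$, and take the $B$ heavy pairs of a net point within $r_0/4$ of $x_t^*$. At most $B-1$ queries have already been made in this round, and each is within $s/5$ of at most one pair. So some pair has none of them within $s/5$ of either end.

The two ends of this pair cannot both be within $s/5$ of $\mathcal L_t$. If they were, we would have two distinct labeled points at distance at most $s/2+2s/5<\sigma_t$. Hence one end $\xi$ has $\operatorname{dist}(\xi,\mathcal S)\ge s/5$.

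The pool points in $\mathbb B(\xi,s/32)$ are within $s/16$ of each other and at least $s/6$ from $\mathcal S$. By (3), they have uncertainty at least $u/2$. Any one of them, say $z'$, therefore has
$$N\,G(z')\ge K_s\,\frac u2\Big(e^{-(s/16)^2/\sigma_t^2}-e^{-(s/6)^2/\sigma_t^2}\Big)\ge cK_s,$$
since $1/2<s/\sigma_t\le1$. The actual query has at least this gain. Take $\alpha=\min(c,1)\,\kappa$. ∎

**Proof of Theorem 2.** Put $b=\alpha/4$.

*Step 1: few points can have a large gain.* Let $y_s=\alpha\log N/(2H_s)$, and for a pool point $z$ let
$$W_s(z)=\sum_{x\in\mathcal P\setminus\{z\}}k_{2s}(x,z).$$
Given $z$, this is a sum of independent $[0,1]$-valued variables, with mean at most $C_2\rho_s$ by (2). Write $Q=\log N/\rho_s$, and choose a constant $Q_0>1$ such that
$$\frac{y_s}{eC_2\rho_s}=\frac{\alpha Q}{2eC_2\log(2+Q)}\ge\sqrt{2+Q}=e^{H_s/2}\qquad\text{for all }Q\ge Q_0.$$
For such $Q$, Chernoff's bound gives
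$$\Pr\big(W_s(z)\ge y_s\big)\le\Big(\frac{eC_2\rho_s}{y_s}\Big)^{y_s}\le e^{-y_sH_s/2}=N^{-b}.$$
Let $\mathcal Z_1$ be the set of pool points with $W_s(z)\ge y_s$ for some dyadic $s$ satisfying
$$2^{-m}N^{-b}\le\rho_s\le(\log N)/Q_0.\tag{8}$$
There are $O(\log N)$ such scales. By Markov's inequality, $|\mathcal Z_1|\le N^{1-b/2}$ with high probability.

Let $\mathcal Z_2$ be the set of pool points with another pool point within distance $r_N=N^{-(1+b/2)/m}$. By (2), its expected size is at most $CN^{1-b/2}$, so $|\mathcal Z_2|\le N^{1-b/3}$ with high probability.

Set $\mathcal Z=\mathcal Z_1\cup\mathcal Z_2$ and $\gamma=b/(4m)$, so that $|\mathcal Z|\le N^{1-\gamma}$. From now on assume these events, (4), and the event of Lemma 10. Fix an admissible run.

*Step 2: the location of the switch.* Define $\sigma_-<\sigma_+$ by $\sigma_-^m=\eta_N/Q_0$ and $\sigma_+^m=\eta_N/\delta$. Let $T\ge T_1$ be the first round with $\sigma_t\le\sigma_-$.

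Consider the rounds $t\ge T_1$ with $\sigma_t>\sigma_-$. At the corresponding dyadic scales $H_s$ is bounded. By Lemma 10, each query $z$ in these rounds has
$$\sum_{x\in\mathcal P}k_{\sigma_+}(x,z)\ge N\,G(z)\ge c\log N.$$
Omit the queries of the last such round. The others form a $\sigma_-$-separated set $\mathcal Q$. Since $\sigma_+/\sigma_-$ is constant, packing in $\mathbb R^d$ gives $\sum_{z\in\mathcal Q}k_{\sigma_+}(x,z)\le C$ for every $x$. Summing over the pool,
$$c\,|\mathcal Q|\log N\le CN.$$
These rounds thus contain $O(N/\log N)$ queries. By Lemma 9, $T$ exists and $n_T=\Theta(N/\log N)$.

Part (a) holds for $t<T_1$ by Lemma 9. For $T_1\le t<T$, it holds because $n_t$ and $\sigma_t^{-m}$ are both $\Theta(N/\log N)$.

*Step 3: the collapse.* Let $z$ be a query in a round $t\ge T$ with $N\sigma_t^m\ge N^{-b}$. The dyadic $s$ with $\sigma_t\in[s,2s)$ satisfies (8). Hence Lemma 10 applies, and $H_s\le2b\log N$, so $y_s\ge1$. Therefore
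$$1+W_s(z)\ge N\,G(z)\ge2y_s\ge1+y_s,$$
and $z\in\mathcal Z_1$. So these rounds contain at most $|\mathcal Z_1|<N^{1-\gamma}$ queries in total. This proves (b), and shows that (c) is vacuous in these rounds.

*Step 4: uncertainty sampling.* In the remaining rounds $N\sigma_t^m<N^{-b}$, so $r_N^2/\sigma_t^2\ge N^{b/m}$. If $x\in\mathcal P\setminus(\mathcal S\cup\mathcal Z_2)$, the kernel between $x$ and any other pool point is at most $e^{-N^{b/m}}$. By (1),
$$|N\,G(x)-U_t(x)|\le Ne^{-N^{b/m}}.$$
A query $z\notin\mathcal Z$ satisfies the same estimate and has $G(z)\ge G(x)$. Hence
$$U_t(z)\ge U_t(x)-2Ne^{-N^{b/m}}\ge U_t(x)-e^{-N^\gamma},$$
which proves (c). ∎

### A.5 Examples

**Proof of Proposition 5.** Both initial sets will have one point on the second circle and at least two on the first. Then every point's nearest label lies on its own circle, and a query on one circle gains nothing on the other. By Lemma 9, $\sigma_t\to0$.

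On a circle, the kernel is a strictly decreasing function $f$ of arc distance. Let $F(a)=\int_0^af$. Splitting an arc of length $A$ between consecutive labels at position $a$ has gain equal to that circle's uncertainty times
$$F(a/2)+F((A-a)/2)-F(A/2).$$
Since $F$ is strictly concave, the unique best position is the midpoint. The resulting value $2F(A/4)-F(A/2)$ is strictly increasing in $A$. So every query bisects a longest arc of its circle, whatever the lengthscale.

If $\sigma\to0$ and $A/\sigma\to r$, the normalized gain of bisecting an arc of length $A$ on the first circle tends to $h(r)$. On the second circle, all normalized gains are at most $q+o(1)$. They tend to $q$ at a point that stays a fixed distance from all labels.

*Dense case.* Start with two antipodal points on the first circle, and suppose that the second receives finitely many queries. Then infinitely often all arcs of the first circle have a common length $A$, with $A/\sigma_t\to1$. In these rounds the best normalized gain on the first circle tends to $h(1)=\theta_1^-<q$. The second circle would then be queried again, a contradiction. It therefore receives infinitely many queries, and these are dense because each bisects a longest arc.

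*Finite case.* Choose $K\ge2$ with $h(2^{1-1/K})>q$, which is possible as $q<h(2)$. Start with $K$ arcs on the first circle, of lengths proportional to $2^{i/K}$ for $0\le i<K$. Under bisection of longest arcs, the lengths present always include $K$ consecutive terms of a geometric progression with ratio $2^{1/K}$. The longest arc is thus always at least $2^{1-1/K}$ times the shortest, and the shortest is at least $\sigma_t$. The first circle therefore always offers a normalized gain of at least $h(2^{1-1/K})-o(1)$. This eventually exceeds every normalized gain on the second. ∎

**Proof of Corollary 6.** Here $m=1$, and $\mu'$ is the part of $\mu$ on the square. By Lemma 9, with high probability at most $C_0$ of the first $cN/\log N$ labels lie in the square, simultaneously for all admissible runs. The constants do not depend on $J$, because $\mu$ does not. Take $J\ge100C_0$.

Give the cells independent fair labels. Given everything the learner has observed, the label of each unqueried cell is still fair. The expected error rate on the square is therefore at least
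$$\tfrac12\big(1-C_0/J-o(1)\big)\ge0.49,$$
and some fixed labeling is at least this bad.

With $n$ random queries, a given cell is missed with probability $(1-0.99/J)^n\le e^{-0.99n/J}$. Predicting the observed label of each cell makes no errors in the cells that were hit. ∎
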